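# WHEN A LOAD-BALANCING LOSS PINS EXPERTS: THE SHARP INFIMUM FOR TOP-$k$ ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixture-of-experts routers that select $k$ of $N$ experts are often trained with the auxiliary loss $L_k=N\sum_i f_iP_i$, where $f$ is the hard load and $P$ is the mean gate. Liu et al. (2026) found its infimum for $k=1$ and showed that it is approached by leaving about half the experts unused. For $k=2$ they gave an upper bound. We determine the infimum for all $2\le k<N$:

$$\inf L_k=\min\left\{\frac{N}{k(N-k+1)},\ \frac{kN}{\lfloor (N+k)^2/4\rfloor}\right\}.$$

We also classify all extremal hard and soft marginals. They change at exactly $N=4k^2-3k$. Above this threshold, about half the experts are dead. Below it, none is dead: $k-1$ experts are selected on every token with vanishing probability, and each gate approaches a point mass. At the threshold, both families are optimal and there are no other extremizers. In particular, the earlier top-2 construction is optimal if and only if $N\ge10$. We also prove quadratic stability and finite-batch corrections.

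## 1 INTRODUCTION

A mixture-of-experts (MoE) layer evaluates only $k$ of its $N$ experts on each token (Shazeer et al., 2017; Lepikhin et al., 2020). To spread this work, many models use the top-$k$ form of the Switch loss (Fedus et al., 2022). On $T$ tokens with gates $p_t$ and selected sets $S_t$, it is

$$L_k=N\langle f,P\rangle,\qquad f_i=\frac1{kT}\sum_{t=1}^T\mathbf 1\{i\in S_t\},\qquad P_i=\frac1T\sum_{t=1}^Tp_{t,i}.\tag{1}$$

Balanced dispatch gives $L_k=1$, but unbalanced routers can score lower (Tao et al., 2026; Liu et al., 2026). For $k=1$ and $N\ge3$, Liu et al. (2026) prove that the infimum is $N/\lfloor(N+1)^2/4\rfloor$. Their extremizers are *half-dead*: about half the experts receive no tokens and absorb soft mass. They also give a half-dead top-2 construction, without a matching lower bound.

Selecting several experts allows a second mechanism. Take $N=4$, $k=2$, and three tokens with selected sets $\{1,2\},\{1,3\},\{1,4\}$. Let their gates approach $e_2,e_3,e_4$, with expert 1 always in second place. Then

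$$f=(\tfrac12,\tfrac16,\tfrac16,\tfrac16),\qquad P\longrightarrow(0,\tfrac13,\tfrac13,\tfrac13),\qquad L_2\longrightarrow\tfrac23.$$

The half-dead construction gives only $8/9$. Here expert 1 takes half of all assignments at no cost, because its soft mass vanishes. We call such an expert *pinned*.

We prove that the better of these two constructions is always optimal. Neither suffices alone, even up to a constant factor. At $N=2k$, pinning gives $2/(k+1)$ and the half-dead value is at least $8/9$. For fixed $k$ and $N\to\infty$, the pinned value tends to $1/k$ and the half-dead value is $(4k+o(1))/N$. Common architectures fall on both sides of the threshold (Table 1).

**Table 1: Limiting losses of the two constructions.** Bold entries are the infima, rounded to three decimals.

| $(N,k)$ | Threshold $4k^2-3k$ | Pinned | Half-dead |
|---|---|---|---|
| $(8,2)$ | 10 | **0.571** | 0.640 |
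| $(128,2)$ | 10 | 0.504 | **0.061** |
| $(64,8)$ | 232 | **0.140** | 0.395 |
| $(128,8)$ | 232 | **0.132** | 0.221 |
| $(256,8)$ | 232 | 0.129 | **0.118** |

The difficulty is to exclude routers that combine the mechanisms. The loss is nonconvex, and a token's cost depends on its whole selected set. We therefore pass to a quadratic relaxation that preserves $P$. An exchange argument shows that its optimizers have only two levels, which leaves a scalar inequality to prove.

**Contributions.**

1. **Sharp infimum for every $k$.** We compute $\inf L_k$ for all $2\le k<N$ (Theorem 4.1). With the top-1 theorem of Liu et al. (2026), this settles every pair $(N,k)$.
2. **All extremizers and an exact transition.** We classify the extremal marginals and show that they change from pinned to half-dead at $N=4k^2-3k$ (Section 4).
3. **Stability and finite batches.** The excess loss controls the squared distance to the extremal marginals (Section 4.3). On $T$ tokens, the infimum rises by $O_{N,k}(T^{-2})$ (Appendix C).

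## 2 SETUP

Fix $2\le k<N$, and let $\Delta_N$ be the probability simplex on $[N]=\{1,\dots,N\}$. For $R\subseteq[N]$, write $\mathbf 1_R$ for its indicator, $u_R=\mathbf 1_R/|R|$, and $z(R)=\sum_{i\in R}z_i$.

A *router* on a probability space $(\mathcal X,\mu)$ consists of a measurable gate $p(x)\in\Delta_N$ and a measurable $k$-set $S(x)$ such that $p_i(x)\ge p_j(x)$ whenever $i\in S(x)$ and $j\notin S(x)$. It is *strict* if these inequalities are strict and all probabilities are positive. Strict routers are thus softmax routers with finite logits and a unique top-$k$ set. Define

$$\ell_i=\mu\{x:i\in S(x)\},\qquad P_i=\int p_i\,d\mu,\qquad V=\langle\ell,P\rangle.\tag{2}$$

Then $f=\ell/k$ and $L_k=NV/k$.

Our lower bounds hold on every probability space, including finite batches. For sharpness we follow Liu et al. (2026) and allow arbitrary routers on a nonatomic space. Loads are counted before capacity truncation. Selection by separately biased scores is outside this model.

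Throughout, $n=N-k+1$.

## 3 THE RELAXED PROBLEM

We first describe the attainable marginals. An *atom* is a pair $(S,q)$ with $|S|=k$, of one of two kinds. It is *peaked* if $q=e_i$ for some $i\in S$. It is *flat* if $q=u_R$ for some $R\supsetneq S$. Let $\mathcal K$ be the convex hull of the vectors $(\mathbf 1_S,q)$ over all atoms. The next lemma is the top-$k$ version of the cell decomposition of Liu et al. (2026).

**Lemma 3.1** (Routing polytope). *Every router has $(\ell,P)\in\mathcal K$. On a nonatomic space, every point of $\mathcal K$ is a limit of marginals of strict routers.*

*Proof.* Let $q$ be the mean gate conditional on $S(x)=S$, and put $b=\max_{j\notin S}q_j$. Then $q_i\ge b$ on $S$, and

$$q=\sum_{i\in S}(q_i-b)e_i+\int_0^b\mathbf 1_{\{j:q_j>s\}}\,ds.$$

For $s<b$, the level set strictly contains $S$. Hence $(S,q)$ is a mixture of atoms, which proves the first claim. Conversely, partition $\mathcal X$ according to the weights of a mixture of atoms. On the part for $(S,q)$, use the gate $(1-2\varepsilon)q+\varepsilon u_S+\varepsilon u_{[N]}$, and let $\varepsilon\downarrow0$. □

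We now replace weights on sets by weights on experts and ordered pairs. A *design* consists of a set $B\subseteq[N]$ of size $k-1$ and numbers

$$a_i\ge0,\qquad \pi_i\ge0,\qquad 0\le\pi_{ij}\le\pi_i\quad(j\ne i).$$

We call $(\pi_i,(\pi_{ij})_j)$ the *row* of $i$. Put

$$\theta=\sum_ia_i,\qquad \tau_j=\sum_{i\ne j}\pi_{ij},\qquad v_i=k\pi_i+\sum_{j\ne i}\pi_{ij},$$

and define

$$P_i=a_i+k\pi_i+\tau_i,\qquad y_i=a_i+kv_i+\theta\,\mathbf 1\{i\in B\},\qquad \beta=P(B).\tag{3}$$

The three terms of $P_i$ represent soft mass from peaked atoms, from flat atoms that select $i$, and from flat atoms that do not. The vector $y$ is a surrogate for $\ell$ in which peaked atoms place their other $k-1$ selections on $B$.

**Lemma 3.2** (Relaxation). *For every $(\ell,P)\in\mathcal K$, there is a design with the same $P$ and with $\langle y,P\rangle\le\langle\ell,P\rangle$.*

*Proof.* Write $(\ell,P)$ as a mixture of atoms, and let $B$ index $k-1$ smallest coordinates of $P$. A peaked atom $(S,e_i)$ of weight $\lambda$ adds $\lambda$ to $a_i$. A flat atom $(S,u_R)$ of weight $\lambda$ adds $\lambda/(k|R|)$ to $\pi_i$ for each $i\in S$, and to $\pi_{ij}$ for each $i\in S$ and $j\in R\setminus S$.

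In Eq. (3), the flat atom contributes exactly $\lambda u_R$ to $P$ and $\lambda\mathbf 1_S$ to $y$. The peaked atom contributes $\lambda e_i$ to $P$ and $\lambda(e_i+\mathbf 1_B)$ to $y$. The claim follows from $P_i+P(B)\le P(S)$. □

To remove the normalization of $P$, consider

$$\Phi=2\sum_iP_i-\langle y,P\rangle,\qquad \Phi_N^\star=\max_{\text{designs}}\Phi.\tag{4}$$

The maximum exists because $\langle y,P\rangle\ge\sum_i(a_i+k\pi_i)^2$, while $\sum_iP_i\le N\sum_i(a_i+k\pi_i)$. The design with $(a_i)=\mathbf 1_{B^c}$ and zero rows gives $\Phi_N^\star\ge n$.

The set $B$ enters $\Phi$ only through the term $-\theta\beta$. In an optimal design we may therefore take $B$ to index $k-1$ smallest coordinates of $P$, without changing $P$. We call such a design *ordered*.

### 3.1 First-order conditions

For any design, define

$$c_i=2-kP_i,\qquad \gamma_i=2-P_i-\beta=\frac1k\Big(c_i+\sum_{j\in B}c_j\Big),\qquad H(c)=kc+\sum_j(c-y_j)_+.\tag{5}$$

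The function $H$ is strictly increasing.

**Lemma 3.3** (First-order conditions). *Every optimal design has the following properties.*

*(a) $y_i\ge\gamma_i$, with equality if $a_i>0$.*

*(b) $\pi_{ij}=\pi_i$ if $y_j<c_i$, and $\pi_{ij}=0$ if $y_j>c_i$. If $y_j=c_i$, changing $\pi_{ij}$ within $[0,\pi_i]$ preserves optimality.*

*(c) $ky_i\ge H(c_i)$. If $\pi_i>0$, then equality holds and $k^2\pi_i\le\min\{c_i,1\}$.*

*(d) $\Phi=\theta+\sum_iv_i$.*

*Proof.* For fixed $B$, both $y$ and $P$ are linear in the variables, and

$$\frac{\partial\Phi}{\partial a_i}=\gamma_i-y_i,\qquad \frac{\partial\Phi}{\partial\pi_i}=k(c_i-y_i),\qquad \frac{\partial\Phi}{\partial\pi_{ij}}=c_i-y_j.$$

The exact change of $\Phi$ under a perturbation is its first-order change minus $\langle\Delta y,\Delta P\rangle$. Changing $\pi_{ij}$ alone affects only $y_i$ and $P_j$, so this last term vanishes. This proves (a) and (b).

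We may increase $\pi_i$ together with every $\pi_{ij}$ for which $y_j<c_i$. Optimality gives $k(y_i-c_i)\ge\sum_{j\ne i}(c_i-y_j)_+$. In particular $y_i\ge c_i$, so this is the inequality $ky_i\ge H(c_i)$.

If $\pi_i>0$, we may also scale row $i$ up or down. Hence

$$k\pi_i(c_i-y_i)+\sum_{j\ne i}\pi_{ij}(c_i-y_j)=0.\tag{6}$$

By (b), this says $ky_i=H(c_i)$. It also gives $v_ic_i\ge k\pi_iy_i\ge k^2\pi_iv_i$. Thus $k^2\pi_i\le c_i\le2-k^2\pi_i$, which proves (c).

Finally, scaling the whole design gives $\langle y,P\rangle=\sum_iP_i=\theta+\sum_iv_i$, which proves (d). □

### 3.2 Optimal designs have two levels

A design can contain chains, in which an expert both receives mass ($\tau_i>0$) and has a nonzero row. The following theorem excludes them at the optimum.

**Theorem 3.4** (Two-level structure). *Let $n\ge4$, and consider an ordered optimal design. Set $A=\{i\notin B:\pi_i>0\}$ and $D=[N]\setminus(A\cup B)$. Then*

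$$a_i=\tau_i=0\quad(i\in A\cup B),\qquad \pi_{ij}=\pi_i\quad(i\in A\cup B,\ j\in D),$$

*and $a_j$ has a common value $a\in[0,1]$ on $D$.*

*Proof.* Let $c^*=\max_ic_i\le2$. Since the design is ordered, $B$ indexes $k-1$ largest values of $c_i$, and one of these equals $c^*$.

**Step 1: every $i\in A$ has $a_i=0$, $y_i>c_i$, and $y_i\ge c^*$.**

Put $w=kv_i$ and $z=k\pi_i$, so that $w\ge kz>z>0$. Set row $i$ to zero and increase $a_i$ by $s=\sqrt{wz}$. By Eq. (6), the first-order change of $\Phi$ is $-s(y_i-\gamma_i)$.

At coordinate $i$ we have $\Delta y_i=s-w$ and $\Delta P_i=s-z$. At every other coordinate, $\Delta y_j\ge0\ge\Delta P_j$. Therefore

$$-\langle\Delta y,\Delta P\rangle\ge-(s-w)(s-z)=s(\sqrt w-\sqrt z)^2.$$

The exchange cannot increase $\Phi$, so

$$y_i-\gamma_i\ge(\sqrt w-\sqrt z)^2>0.\tag{7}$$

Lemma 3.3(a) gives $a_i=0$, and hence $y_i=w$. The ordering gives $\gamma_i\ge c_i$, so $y_i>c_i$.

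By Lemma 3.3(c), $c_i\ge kz$. All $k$ terms averaged in $\gamma_i$ are therefore at least $kz$, and one equals $c^*$. Rearranging Eq. (7) yields

$$2\sqrt{y_iz}\ \ge\ z+\gamma_i\ \ge\ kz+\frac{c^*}{k}\ \ge\ 2\sqrt{c^*z}.$$

Thus $y_i\ge c^*$.

**Step 2: if $H(c_j)\ge kc^*$, then $\tau_j=0$.**

Suppose that $\pi_{ij}>0$. Lemma 3.3(b,c) gives

$$kc^*\ge kc_i\ge ky_j\ge H(c_j)\ge kc^*,$$

so equality holds throughout. By Lemma 3.3(b), setting $\pi_{ij}=0$ gives another optimal design. This change fixes $y_j$, strictly increases $c_j$, and increases no coordinate of $y$. The new design has $H(c_j)>ky_j$, contrary to Lemma 3.3(c).

For $i\in A$ we have $H(c_i)=ky_i\ge kc^*$. Hence $\tau_i=0$ on $A$.

**Step 3: every $j\in B$ has $a_j=\tau_j=0$.**

First suppose that there is some $i\in A$. Since $c_j\ge c_i$,

$$ky_j\ge H(c_j)\ge H(c_i)=ky_i\ge kc^*.\tag{8}$$

Step 2 gives $\tau_j=0$. If $a_j>0$, then $y_j=\gamma_j\le c^*$, so Eq. (8) consists of equalities. In particular $\gamma_j=c^*$, which forces $c_j=c^*$. Strict monotonicity of $H$ then gives $c_i=c^*=y_i$, contrary to Step 1.

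Now suppose that $A$ is empty. Only rows in $B$ can be nonzero, and Lemma 3.3(c) gives $v_i\le(k+N-1)/k^2$. By Lemma 3.3(d),

$$\theta\ \ge\ n-\frac{(k-1)(2k+n-2)}{k^2}\ \ge\ 2+\frac2{k^2}.$$

The last inequality holds because the middle expression increases with $n$ and equals the right side at $n=4$. Every $j\in B$ thus has $y_j\ge\theta>c^*\ge\gamma_j$. Lemma 3.3(a,b) gives $a_j=\tau_j=0$.

**Step 4: the experts in $D$.**

For $j\in D$, we have $y_j=a_j$ and $P_j=a_j+\tau_j$. Lemma 3.3(a) becomes

$$a_j=\big(1-(\tau_j+\beta)/2\big)_+\le1.\tag{9}$$

If $\pi_i>0$, the previous steps give $P_i=k\pi_i$, so $c_i=2-k^2\pi_i\ge1$. Suppose that $\pi_{ij}<\pi_i$. Lemma 3.3(b) forces $a_j=c_i=1$, and raising $\pi_{ij}$ to $\pi_i$ preserves optimality. The new design has $a_j=1$ and $\tau_j>0$, contrary to Eq. (9).

Hence $\pi_{ij}=\pi_i$. It follows that $\tau_j$ is constant on $D$, and by Eq. (9) so is $a_j$. □

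## 4 SHARP GLOBAL GEOMETRY

Define

$$N_k=4k^2-3k,\qquad M_{N,k}=\max\left\{n,\ \frac{\lfloor(N+k)^2/4\rfloor}{k^2}\right\}.\tag{10}$$

We have the identity

$$(N+k)^2-4k^2n=(N-k)(N-N_k).$$

Its right side exceeds $1$ when $N>N_k$. The first entry of the maximum is therefore strictly larger for $N<N_k$, the second is strictly larger for $N>N_k$, and they agree at $N=N_k$.

A *pinned pair* is given by a set $B$ of size $k-1$ and

$$\ell=\mathbf 1_B+\frac1n\mathbf 1_{B^c},\qquad P=\frac1n\mathbf 1_{B^c}.\tag{11}$$

A *half-dead pair* is given by a set $U$ of size $h\in\{\lfloor(N+k)/2\rfloor,\lceil(N+k)/2\rceil\}$ and

$$\ell=\frac kh\mathbf 1_U,\qquad P=\frac{k}{ht}\mathbf 1_U+\frac1t\mathbf 1_{U^c},\qquad t=N+k-h.\tag{12}$$

**Theorem 4.1** (Sharp top-$k$ infimum and all extremal marginals). *Let $2\le k<N$. Every router satisfies*

$$L_k\ \ge\ \frac{N}{kM_{N,k}}=\begin{cases}\dfrac{N}{k(N-k+1)},&N\le4k^2-3k,\\[2ex]\dfrac{kN}{\lfloor(N+k)^2/4\rfloor},&N\ge4k^2-3k.\end{cases}\tag{13}$$

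*On a nonatomic space, this is the infimum over strict routers. The minimizers of $V$ on $\mathcal K$ are exactly the pinned pairs if $N<N_k$, the half-dead pairs if $N>N_k$, and the pairs of both kinds if $N=N_k$.*

The cases $n=2,3$ have direct proofs, given in Appendix A. Section 4.2 treats $n\ge4$.

### 4.1 The extremal constructions

For Eq. (11), choose $i$ uniformly from $B^c$ and use the atom $(B\cup\{i\},e_i)$. This gives $V=1/n$.

For Eq. (12), choose $S$ uniformly among the $k$-subsets of $U$ and use the gate $u_{S\cup U^c}$. This gives $V=k^2/(ht)=k^2/\lfloor(N+k)^2/4\rfloor$. It is the direct extension of the top-1 and top-2 constructions of Liu et al. (2026).

By Lemma 3.1, strict routers approach both values. This proves the upper bound on the infimum. Applying Lemma 3.2 to the better construction and scaling the design by $M_{N,k}$ also gives

$$\Phi_N^\star\ge M_{N,k}.\tag{14}$$

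### 4.2 Optimality via a scalar inequality

**Lemma 4.2** (Value of the relaxation). *For $n\ge4$, we have $\Phi_N^\star=M_{N,k}$. For every optimal design, $P/M_{N,k}$ is the soft marginal of one of the minimizers listed in Theorem 4.1.*

*Proof.* Fix $k$ and use induction on $N$. The induction hypothesis is needed only when $N>N_k$.

Take an ordered optimal design, with $A,B,D,a$ as in Theorem 3.4. If $D$ is empty, set $a=0$. Write

$$m=|A|,\qquad d=|D|,\qquad t=k+d,\qquad x_i=k^2\pi_i.$$

Then $m+d=n$ and $\theta=da$. Substitution in Eq. (4) gives

$$\Phi=\frac{k+d}{k^2}\sum_{i\in A\cup B}x_i(2-x_i)+da(2-a-\tau-\beta),\tag{15}$$

where $\tau=k^{-2}\sum_{i\in A\cup B}x_i$ and $\beta=k^{-1}\sum_{i\in B}x_i$. This formula holds for every design of the same two-level form, optimal or not.

Put $\rho=\theta/(2t)$, so that $0\le\rho\le a/2$. Optimality in each $x_i\ge0$ gives

$$x_i=1-\rho\quad(i\in A),\qquad x_i=\big(1-(k+1)\rho\big)_+\quad(i\in B).\tag{16}$$

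**Case 1: $\theta=0$.**

Every $x_i$ equals $1$. With $h=m+k-1$, we have $\Phi=ht/k^2$ and $h+t=N+k$. Equation (14) forces $\Phi=M_{N,k}$, $N\ge N_k$, and $|h-t|\le1$. The vector $P$ equals $1/k$ on $A\cup B$ and $h/k^2$ on $D$. Dividing by $M_{N,k}$ gives the soft marginal in Eq. (12).

**Case 2: $\theta>0$ and $N\le N_k$.**

Here $M_{N,k}=n\le(2k-1)^2$ and $d\ge1$. Equations (15) and (16) give

$$\Phi=\Psi(\rho)+\frac{t(k-1)}{k^2}\big(1-(k+1)\rho\big)_+^2,\qquad \Psi(r)=\frac{tm}{k^2}(1-r)^2+4tr-\frac{4t^2}{d}r^2.\tag{17}$$

We claim that $\Psi(r)\le n$ for every real $r$, with equality only if $m=0$ and $2tr=d$.

Set $b=1-2tr/d$. The last two terms of $\Psi(r)$ sum to $d(1-b^2)$, which proves the claim for $m=0$. For $m\ge1$, use $2t(1-r)=d+2k+db$ and Cauchy–Schwarz to obtain

$$\frac{tm}{k^2}(1-r)^2\le\frac{(d+2k)^2+md}{4k^2t}\,(m+db^2).$$

The fraction on the right is less than one. Indeed, since $n\le(2k-1)^2$ and $d<4k^2$,

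$$4k^2t-(d+2k)^2-md=4k^2(k-1)+d(4k^2-4k-n)\ge4k^2(k-1)-d>0.$$

Thus $\Psi(r)<m+d=n$, and the claim follows.

If $\rho\ge1/(k+1)$, then $\Phi=\Psi(\rho)$. The claim and Eq. (14) give $\Phi=n$, $m=0$, and $a=1$. Also $x_i=0$ on $B$, so $P=\mathbf 1_{B^c}$. Dividing by $n$ gives the soft marginal in Eq. (11).

It remains to exclude $0<\rho<1/(k+1)$. With $s=(k+1)\rho\in(0,1)$, Eq. (17) can be written as

$$\Phi=E_0(1-s)^2+2E_1s(1-s)+E_2s^2,$$

where

$$E_0=\frac{t(m+k-1)}{k^2},\qquad E_1=\frac{t(m+2k)}{k(k+1)},\qquad E_2=\Psi\Big(\frac1{k+1}\Big).\tag{18}$$

We have $E_0\le n$ because $t+(m+k-1)=N+k$, and $E_2\le n$ by the claim. At least one of these is strict: $E_2<n$ if $m\ge1$, and $E_0=(k+n)(k-1)/k^2<n$ if $m=0$. Hence $\Phi<n$ whenever $E_1\le n$.

Appendix B shows that $E_1\le n$ except for four pairs $(m,d)$ with $k=2$, and verifies $\Phi<n$ directly for those four. This contradicts Eq. (14).

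**Case 3: $\theta>0$ and $N>N_k$.**

Since $a>0$, Eq. (9) gives $\tau+\beta=2(1-a)$. Delete one expert from $D$, keeping $a$ and all $x_i$ fixed. By Eq. (15), the result is a design on $N-1$ experts of value $\Phi-\sigma$, where

$$\sigma=\frac1{k^2}\sum_{i\in A\cup B}x_i(2-x_i)+a^2.$$

By Eq. (16), the first term equals $(1+\rho)\tau+\rho\beta$. Using $2\rho\le a\le1$, we get

$$\sigma=2(1+\rho)(1-a)-\beta+a^2\le2-a-\beta.$$

Moreover,

$$a+\beta\ \ge\ 2\rho+\frac{k-1}{k}\big(1-(k+1)\rho\big)_+\ >\ \frac1k.$$

For the strict inequality, note that $\rho>0$ and that the middle expression is affine on $[0,1/(k+1)]$. Its endpoint values are $(k-1)/k\ge1/k$ and $2/(k+1)>1/k$, and it increases beyond that interval.

Thus $\sigma<2-1/k$. Since $N-1\ge N_k$,

$$M_{N,k}-M_{N-1,k}=\frac{\lfloor(N+k)/2\rfloor}{k^2}\ge2-\frac1k.$$

The induction hypothesis applies to $N-1$, because $N_k-k+1\ge9$. It gives $\Phi\le M_{N-1,k}+\sigma<M_{N,k}$, contrary to Eq. (14). □

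*Proof of Theorem 4.1 for $n\ge4$.* Write $M=M_{N,k}$. Given $(\ell,P)\in\mathcal K$, scale the design of Lemma 3.2 by $M$. Its value is at least $2M-M^2V$ and at most $M$. Hence $V\ge1/M$, which is Eq. (13).

If $V=1/M$, the scaled design is optimal, so Lemma 4.2 determines $P$. To determine $\ell$, represent $(\ell,P)$ by a random atom $(S,q)$ and note that $V=\mathbb E\,P(S)$.

Suppose that $P$ is as in Eq. (11). Then $P(S)\ge1/n$, so equality forces $S\supset B$ almost surely. Since $P(B)=0$, each atom is peaked at the element of $S\setminus B$. Thus $\ell_i=P_i$ outside $B$, as required.

Suppose that $P$ is as in Eq. (12). Since $N\ge N_k$, both $h$ and $t$ exceed $k$. Hence $P(S)\ge k^2/(ht)$, with equality only for $S\subseteq U$. For such $S$, every atom has $q(U^c)\le(t-k)/t$, with equality only for $q=u_{S\cup U^c}$. Since $P(U^c)=(t-k)/t$, this gate is used almost surely. Therefore $\ell_i=tP_i=k/h$ on $U$ and $\ell_i=0$ elsewhere. □

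### 4.3 Near-optimal values force near-extremal marginals

Let $\mathcal E$ be the finite set of minimizers in Theorem 4.1.

**Proposition 4.3** (Quadratic stability). *There is $\kappa_{N,k}>0$ such that every router satisfies*

$$L_k-\frac{N}{kM_{N,k}}\ \ge\ \kappa_{N,k}\,\operatorname{dist}\big((\ell,P),\mathcal E\big)^2,$$

*where the distance is Euclidean. The exponent $2$ cannot be lowered.*

*Proof.* Choose $r>0$ so that the closed balls of radius $r$ around the points of $\mathcal E$ are disjoint, and so that within each ball the polytope $\mathcal K$ agrees with its tangent cone at the center. By compactness, $V-1/M_{N,k}\ge\eta>0$ at all points of $\mathcal K$ at distance at least $r$ from $\mathcal E$. This handles those points, since $\mathcal K$ is bounded.

Any other point has the form $z_0+s\xi$, where $z_0\in\mathcal E$, $\|\xi\|=r$, $0\le s\le1$, and $z_0+\xi\in\mathcal K$. Along this segment, $V-1/M_{N,k}=\alpha_1s+\alpha_2s^2$. Minimality gives $\alpha_1\ge0$, and the endpoint gives $\alpha_1+\alpha_2\ge\eta$. The excess is therefore at least $\eta s^2$.

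For sharpness, reweight the selected sets in either construction so that two loads in $(0,1)$ change by $+\varepsilon$ and $-\varepsilon$. The distance is of order $\varepsilon$, while $V$ rises by $2\varepsilon^2/n$ or $2\varepsilon^2/t$. □

For $N<N_k$, a sequence of routers approaching the infimum must therefore send almost every token to the same $k-1$ experts, up to relabeling. For $N>N_k$, it must drive the loads of about $(N-k)/2$ experts to zero.

## 5 RELATED WORK

Auxiliary balancing losses go back to sparsely gated MoEs, GShard, and Switch Transformers (Shazeer et al., 2017; Lepikhin et al., 2020; Fedus et al., 2022). Tao et al. (2026) describe *token gerrymandering*, in which the loss falls while imbalance grows. They compute the two-expert top-1 infimum $7/8$ and give a construction with $h$ active experts and limiting loss $N/(h(N-h+1))$.

The closest work is Liu et al. (2026). They prove the sharp top-1 infimum for all $N$, classify its extremal loads, and give stability and finite-batch bounds. They also construct top-2 routers with limiting loss $2N/\lfloor(N+2)^2/4\rfloor$. Lemma 3.1, the half-dead construction, and the rounding in Appendix C adapt their arguments, and we claim no novelty for those ideas. Their lower bound sorts the hard loads and bounds a quadratic form entry by entry. Ours preserves the soft marginal and does not use their theorem. To our knowledge, the sharp bound for $k\ge2$, the optimality of pinned routing, and the threshold $4k^2-3k$ are new.

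Simplifying an optimizer of a nonconvex quadratic by moving weight is a classical technique, used by Motzkin & Straus (1965) to prove Turán's theorem. Section 3.2 follows that general approach, with an exchange specific to the routing problem.

## 6 CONCLUSION

The top-$k$ balancing loss has two extremal geometries, separated at $N=4k^2-3k$. With many experts, it is minimized by placing soft mass on experts that are never selected. With fewer, it is minimized by placing hard load on experts that have no soft mass. In the second regime, the extremizer has confident gates and no dead experts, although $k-1$ experts process every token.

These results concern the loss over unrestricted routers and make no claim about what training reaches. We have not computed the stability constant $\kappa_{N,k}$. We also leave open the infimum under capacity limits and the infimum of the expected IID minibatch loss.

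## A THE CASES $N=k+1$ AND $N=k+2$

Here $N<N_k$, so we must show $V\ge1/n$, with equality only at pinned pairs. Represent $(\ell,P)$ by a random atom $(S,q)$, and call $\langle\ell,q\rangle$ its *cost*. The mean cost is $V$.

For the equality case it suffices to identify $\ell$. Indeed, if $\ell$ is as in Eq. (11), then $V=1/n+(1-1/n)P(B)$, so equality forces $P(B)=0$. Every atom has $S\supset B$ and must then be peaked at the element of $S\setminus B$. This determines $P$.

### A.1 The case $n=2$

Each atom omits one expert, so $z=\mathbf 1-\ell$ is a probability vector. Sort it so that $z_1\ge z_2\ge\cdots$. We have $1-V=\mathbb E\langle z,q\rangle$.

Atoms omitting expert 1 have total weight $z_1$ and satisfy $\langle z,q\rangle\le\max\{z_2,1/N\}$. All others satisfy $\langle z,q\rangle\le z_1$. Since $N\ge3$,

$$1-V\le z_1(1-z_1)+z_1\max\{z_2,1/3\}.$$

If $z_2\le1/3$, the right side is $z_1(4/3-z_1)\le4/9$. Otherwise it is at most $2z_1(1-z_1)\le1/2$, and it equals $1/2$ only if $z_1=z_2=1/2$. Thus $V\ge1/2$, with equality only at a pinned load.

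### A.2 The case $n=3$

Sort $\ell_1\le\ell_2\le\cdots$. Every selected set meets $\{1,2,3\}$. Call $\min S$ the *class* of an atom, and let $r_i$ be the weight of class $i$. Then $r_1+r_2+r_3=1$ and $r_i\le\ell_i$. Write $\lambda_S$ for the probability of selecting $S$. Costs are bounded as follows:

- A peaked atom of class $i$ costs at least $\ell_i\ge r_i$.
- A flat atom with support $[N]$ costs $k/(k+2)\ge1/2$.
- A flat atom with support $[N]\setminus\{j\}$ costs $(k-\ell_j)/(k+1)\ge(k-1+\lambda_S)/(k+1)$, because $j\notin S$.

We first show that $V\ge1/3$, with equality only if every $r_i=1/3$.

**The case $k\ge3$.** Every flat atom costs at least $1/2$, so $V\ge\sum_ir_i\min\{r_i,1/2\}$. If all $r_i\le1/2$, the claim follows from Cauchy–Schwarz. If some $r_i>1/2$, then $V\ge r_i/2+(1-r_i)^2/2\ge3/8$.

**The case $k=2$.** Every class-1 atom costs at least $\ell_1=r_1$. Class 3 has the single selected set $\{3,4\}$, so its atoms cost at least

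$$\min\{r_3,(1+r_3)/3,1/2\}=\min\{r_3,1/2\}.$$

Class 2 has the selected sets $\{2,3\}$ and $\{2,4\}$. Its atoms cost at least $\min\{r_2,(1+\lambda_S)/3\}$. This includes the atom with support $[4]$: if $j\in\{3,4\}\setminus S$, its cost is a convex combination of $(2-\ell_j)/3$ and $\ell_j\ge r_2$.

If $r_3>1/2$, then $r_2<1/2$ and

$$V\ge\frac12-r_1\Big(\frac12-r_1\Big)-r_2\Big(\frac12-\min\Big\{r_2,\frac13\Big\}\Big)\ge\frac12-\frac1{16}-\frac1{12}>\frac13.$$

If $r_3\le1/2$, put $\delta=r_2-1/3$. For each class-2 set $S$,

$$\lambda_S\min\Big\{r_2,\frac{1+\lambda_S}{3}\Big\}=\lambda_Sr_2+\min\Big\{0,\frac{\lambda_S^2}{3}-\lambda_S\delta\Big\}\ge\lambda_Sr_2-\frac34\delta^2.$$

Consequently,

$$V\ge r_1^2+r_2^2+r_3^2-\frac32\delta^2=\frac13+\frac12(r_1-r_3)^2.$$

Suppose that $V=1/3$. Then $r_1=r_3$. If $\delta\ne0$, both class-2 sets must have $\lambda_S=3\delta/2$. This gives $\delta=1/6$ and $r_1=r_3=\lambda_S=1/4$. But then $\ell_3\ge1/2$, so class 3 costs at least $5/12>r_3$, and the bound is strict. Hence $\delta=0$ and every $r_i=1/3$.

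**Equality.** For any $k\ge2$, suppose that $V=1/3$, so that every $r_i=1/3$. Each flat atom of positive weight costs more than $1/3$, and each peaked atom of class $i$ costs at least $\ell_i\ge1/3$. It follows that $\ell_1=\ell_2=\ell_3=1/3$. The other $k-1$ loads sum to $k-1$, so each equals $1$. This is a pinned load. □

## B THE MIDDLE COEFFICIENT

We complete Case 2 of Lemma 4.2, where $4\le n\le(2k-1)^2$. Since $t+(m+2k)=n+3k$, the inequality $E_1\le n$ is equivalent to

$$t(n+3k-t)\le k(k+1)n.\tag{19}$$

For $k\ge3$, it suffices to show that $g(n)=4k(k+1)n-(n+3k)^2$ is nonnegative. The function $g$ is concave, and

$$g(3)=3(k+1)(k-3)\ge0,\qquad g\big((2k-1)^2\big)=k^2(8k-21)+6k-1>0.$$

Thus Eq. (19) holds throughout the range.

For $k=2$, Eq. (19) fails exactly when $(t-6)(n-t)>0$. With $4\le n\le9$, this leaves

$$(n,t)\in\{(4,5),(8,7),(9,7),(9,8)\}.$$

For $0<\rho<1/3$, Eq. (17) gives the following polynomials.

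| $n$ | $(m,d)$ | $\Phi$ | Maximum over $\rho\in\mathbb R$ |
|---|---|---|---|
| 4 | $(1,3)$ | $\frac52+10\rho-\frac{125}{6}\rho^2$ | $37/10$ |
| 8 | $(3,5)$ | $7+7\rho-\frac{91}{5}\rho^2$ | $399/52$ |
| 9 | $(4,5)$ | $\frac{35}{4}+\frac72\rho-\frac{329}{20}\rho^2$ | $420/47$ |
| 9 | $(3,6)$ | $8+8\rho-\frac{56}{3}\rho^2$ | $62/7$ |

Each maximum is strictly less than $n$. □

## C FINITE BATCHES

**Corollary C.1** (Finite-batch gap). *Let $L^\star_{N,k,T}$ be the infimum of Eq. (1) over strict routers on $T$ tokens, and let $h=\lfloor(N+k)/2\rfloor$. Then*

$$0\le L^\star_{N,k,T}-\frac{N}{kM_{N,k}}\le\begin{cases}\dfrac{Nn}{4kT^2},&N\le N_k,\\[2ex]\dfrac{N}{4kT^2},&N\ge N_k.\end{cases}$$

*The gap is zero if $N\le N_k$ and $n\mid T$, or if $N\ge N_k$ and $h\mid kT$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bounds, suppose that $J$ integers sum to $K$ and differ by at most one. Their squares then sum to at most $K^2/J+J/4$, and to exactly $K^2/J$ if $J\mid K$.

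In the pinned construction, divide the tokens as evenly as possible among $B^c$. Then

$$V=\sum_{i\notin B}\ell_i^2\le\frac1n+\frac{n}{4T^2}.$$

In the half-dead construction, assign the $kT$ selections cyclically to the $h$ active experts, giving each token $k$ consecutive ones (as in Neitemeier et al., 2026, Appendix B). These are distinct because $h\ge k$. With $t=N+k-h\ge h$,

$$V=\frac1t\sum_{i\in U}\ell_i^2\le\frac{k^2}{ht}+\frac1{4T^2}.$$

The error terms vanish under the stated divisibility conditions. Multiply by $N/k$ and apply the strict perturbation from Lemma 3.1. □
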